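\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{bm,amsmath,mathtools,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CF}{C_{\mathcal{F}}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\Dim}{\mathsf{dim}}
\newcommand{\tri}{\mathsf{tri}}
\newcommand{\dd}{\mathrm{d}}

\title{The Price of Universal Features:\\ A Sharp Approximation Theory for In-Context Learning}
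\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer can learn a class of tasks in context by storing universal features, which approximately span every task, and fitting their coefficients to the prompt. For classes with a common Fourier envelope, the existing construction uses a number of features proportional to the log-covering number of the class. We ask how many features are really lost by sharing them across tasks, and show that the loss is an arbitrarily small fraction. Consider any bounded dictionary in a separable Banach space, and suppose that every network of unit $\ell_1$ weight can be pruned to $n$ of its own neurons with error $\varepsilon$. Then all tasks dominated by a common envelope can share $(1+\eta)n$ neurons, with error $O_\eta(\varepsilon)$ and coefficients of size $O_\eta(1/n)$. Both counts are determined, at every accuracy and without logarithmic factors, by the largest number of neurons that are independent in the $\ell_1$ sense. For Fourier envelopes in dimension $d$, this yields universal features with uniform error of order $n^{-1/2}\min\{1,\sqrt d\,n^{-1/d}\}$, which is optimal for each fixed $d$. It also yields an in-context learner whose width involves no covering number.
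\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Universal features for in-context learning}

In in-context learning (ICL), a model with frozen weights receives $N$ noisy examples of an unknown function $f$ and predicts the value of $f$ at a new input. The weights may depend on the class $\cF$ of possible tasks, but not on $f$. Any features stored in them must therefore serve all of $\cF$ at once.

\citet{li2025} built an approximation theory of ICL on this observation. They assume that the Fourier transforms of all tasks lie under one envelope, whose size is measured by a Barron-style parameter $\CF$. They draw $n$ sigmoidal features from the envelope, and construct an $L$-layer transformer that fits a linear model on them. Its risk is at most of order
\begin{equation}\label{eq:prior}
\Big(\sqrt{\frac{\log N}{N}}+\frac nL\Big)\CF(\CF+\sigma)+\frac{\CF^2\log|\mathcal N_\varepsilon|}{n},
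\end{equation}
where $\sigma$ is the noise level and $\mathcal N_\varepsilon$ is a cover of the tasks and the inputs. The last term is the squared approximation error of the features, and it dictates the width of the transformer.

\subsection{Is there a price for universality?}

\paragraph{Prior work: features chosen for one task.}
The covering number in \eqref{eq:prior} comes from a union bound. Much less is needed for a single function: $n$ sigmoidal neurons achieve uniform error $O_d(n^{-1/2-1/(2d)})$ \citep{ma2022}. Such bounds are proved by pruning a large network, with the surviving neurons chosen so that the errors cancel. The choice depends on the coefficients of the target, so different tasks keep different neurons.

\paragraph{Features chosen for all tasks?}
An envelope bounds the magnitudes of the coefficients and leaves their signs free. Universal features must handle all sign patterns simultaneously. This leads to our question:
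\begin{center}
\emph{How many more features does a whole envelope require than a single task?}
\end{center}

\subsection{An overview of our main contributions}

We answer the question for arbitrary dictionaries and norms. Let $\Dim_\delta$ be the largest number of dictionary elements $\psi_i$ such that $\|\sum_i c_i\psi_i\|\ge\delta\sum_i|c_i|$ for all coefficients $c_i$. Let $n_{\mathsf{task}}(\varepsilon)$ and $n_{\mathsf{univ}}(\varepsilon)$ be the worst-case numbers of neurons that must be kept to reach error $\varepsilon$, for one task and for a whole envelope respectively. Theorem~\ref{thm:main} shows that, for all $\varepsilon>0$ and $\eta\in(0,1)$,
\[
(1-\eta)\,\Dim_{\varepsilon/\eta}\;\le\; n_{\mathsf{task}}(\varepsilon)\;\le\; n_{\mathsf{univ}}(\varepsilon)\;\le\;(1+\eta)\,\Dim_{\varepsilon/C_\eta},
\]
where $C_\eta$ depends only on $\eta$. Universality thus costs an arbitrarily small fraction of extra features and a constant factor in accuracy. No assumption is made on how $\Dim_\delta$ varies with $\delta$.

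For the classes of \citet{li2025}, we deduce the optimal approximation rate in every fixed dimension (Theorem~\ref{thm:fourier}). Within their architecture, this replaces the last term of \eqref{eq:prior} by $\CF^2\min\{1,d\,n^{-2/d}\}/n$ (Theorem~\ref{thm:icl}).

\subsection{Related work}

\paragraph{In-context learning.}
Transformers can emulate gradient descent \citep{vonoswald2023} and Newton-type matrix inversion \citep{giannou2023,fu2024}, and we use the latter idea to fit the coefficients. Recent statistical work gives minimax rates for smooth regression functions \citep{ching2026} and studies structure shared across tasks \citep{shi2026}. Our concern is the number of features that have to be stored.

\paragraph{Shallow networks and fixed features.}
The rate $n^{-1/2}$ of \citet{barron1993} has been sharpened in the uniform norm by discrepancy methods \citep{matousek1995,ma2022,siegel2023}. For general norms, \citet{reis2022} bound the sparse approximation error of one vector by a sum of discrepancies over dyadic scales. These results choose the neurons after seeing the target. Envelope classes appear in the random feature theory of \citet{rahimi2008}. \citet{liu2025} show that fixed, well-distributed ReLU$^k$ neurons attain the optimal $L^2$ rate on Sobolev spaces. Their proof uses spherical harmonics and is specific to that dictionary.

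\paragraph{Convex geometry and sampling.}
An envelope class is a zonoid. \citet{reis2026} recently proved that a $k$-dimensional zonotope has a two-sided approximation by $O(k)$ reweighted segments. We need only a one-sided approximation, but our classes have infinite linear dimension, and a scale-sensitive dimension has to take its place. The relation between volume, coordinate cubes and $\ell_1$-independence is due to \citet{pajor1985}, \citet{szarek1989} and \citet{rudelson2006}, and Lemmas~\ref{lem:sauer} and~\ref{lem:volume} below follow their methods. These tools remove a fixed fraction of a finite list of vectors. Repeating them incurs a new error at each scale, and our main task is to avoid this accumulation. The dual form of our theorem concerns sampling recovery, which is surveyed by \citet{krieg2026}.

\subsection{Notation}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, whose value may change between lines. The unit ball of $\R^d$ is $\cB$, and $\|\cdot\|_\infty$ also denotes the uniform norm on $\cB$. For a finite index set $I$, the unit balls of $\ell_1$ and $\ell_\infty$ in $\R^I$ are $B_1^I$ and $B_\infty^I$, and $P_I$ is the coordinate projection onto $\R^I$. Volume is always normalized so that $\vol(B_\infty^I)=1$, including when $I$ is empty.

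\section{Problem formulation}

\subsection{Setting: in-context learning}

We adopt the model of \citet{li2025}.
\begin{itemize}
\item \emph{Function class.} Each $f\in\cF$ is real-valued and obeys $f(\bm x)-f(\bm 0)=\int(e^{\mathrm i\bm\omega^\top\bm x}-1)F_f(\bm\omega)\,\dd\bm\omega$ on $\cB$. Here $|F_f|\le F^{\mathsf{sup}}$ for a common measurable function $F^{\mathsf{sup}}$, and
\[
\CF\coloneqq\sup_{f\in\cF}|f(\bm 0)|+\int\|\bm\omega\|_2F^{\mathsf{sup}}(\bm\omega)\,\dd\bm\omega\in(0,\infty).
\]
\item \emph{Input sequence.} The inputs $\bm x_1,\dots,\bm x_{N+1}$ are i.i.d.\ from an unknown distribution on $\cB$. For $i\le N$ we observe $y_i=f(\bm x_i)+z_i$. The $z_i$ are independent of each other and of the inputs, and $\E e^{tz_i}\le e^{\sigma^2t^2/2}$ for all $t$.
\end{itemize}
The goal is to predict $f(\bm x_{N+1})$.

\subsection{Transformer architecture}

The input is a matrix $\bm H\in\R^{D\times(N+1)}$. Its $i$-th column stacks $(\bm x_i,1,y_i,1,\bm 0)$ for $i\le N$, and its last column stacks $(\bm x_{N+1},1,0,0,\bm 0)$. A layer applies the two maps
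\[
\bm H\mapsto\bm H+\frac1N\sum_{m=1}^M\bm V_m\bm H\,\sigma_{\mathsf{attn}}\big((\bm Q_m\bm H)^\top\bm K_m\bm H\big),
\qquad
\bm H\mapsto\bm H+\bm U(\bm W\bm H)_+
\]
in turn. All parameter matrices are $D\times D$. The logistic function $\sigma_{\mathsf{attn}}$ and the ReLU $(\cdot)_+$ act entrywise. The prediction $\widehat y_{N+1}$ is the bottom-right entry after $L$ layers.

\subsection{Key quantities}

\paragraph{Dictionaries and envelopes.}
A \emph{dictionary} is a nonempty bounded subset $\cD$ of a separable real Banach space $(\X,\|\cdot\|)$. Its elements are called \emph{atoms}. An \emph{envelope} is a Borel probability measure $\Lambda$ on $\cD$, and it defines the task class
\[
\cZ(\Lambda)\coloneqq\Big\{\int\rho(\psi)\,\psi\,\Lambda(\dd\psi)\;:\;\rho\text{ measurable},\ |\rho|\le1\Big\}.
\]
This also covers atoms indexed by a random parameter: take $\Lambda$ to be the law of the atom, and replace the coefficient by its conditional expectation given the atom.

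\paragraph{Feature counts.}
We compare three counts, each defined as the least $n$ with the stated property.
\begin{itemize}
\item $n_{\mathsf{task}}(\varepsilon)$: every finite sum $\sum_ic_i\psi_i$ of atoms with $\|\bm c\|_1\le1$ is within $\varepsilon$ of the span of at most $n$ of its own atoms.
\item $n_{\mathsf{lin}}(\varepsilon)$: for every $\Lambda$, all of $\cZ(\Lambda)$ is within $\varepsilon$ of one subspace of $\X$ of dimension at most $n$.
\item $n_{\mathsf{univ}}(\varepsilon)$: for every $\Lambda$, all of $\cZ(\Lambda)$ is within $\varepsilon$ of the span of one set of at most $n$ atoms from the support of $\Lambda$.
\end{itemize}
Clearly $n_{\mathsf{lin}}\le n_{\mathsf{univ}}$. Giving $\psi_i$ mass proportional to $|c_i|$ shows that $n_{\mathsf{task}}\le n_{\mathsf{univ}}$.

\paragraph{The $\ell_1$-dimension.}
Atoms $\psi_1,\dots,\psi_k$ are \emph{$\delta$-independent} if
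\[
\Big\|\sum_{i=1}^kc_i\psi_i\Big\|\ge\delta\|\bm c\|_1\qquad\text{for all }\bm c\in\R^k.
\]
We denote by $\Dim_\delta(\cD)$ the supremum of all such $k$. Subsets of $\delta$-independent atoms are $\delta$-independent. To show that $\Dim_\delta(\cD)<k$, it therefore suffices to find \emph{one} small combination of any $k$ given atoms.

\section{Main results: universal features at almost no extra cost}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ such that the following holds for every dictionary $\cD$ and every $\eta\in(0,1)$, with $C_\eta\coloneqq C_0^{1/\eta}$.
\begin{itemize}
\item[i)] Let $\delta>0$, let $k\ge\max\{1,\Dim_\delta(\cD)\}$ be an integer, and put $n=\lfloor(1+\eta)k\rfloor$. The support of every envelope $\Lambda$ contains atoms $\psi_1,\dots,\psi_n$, possibly repeated, such that every $f\in\cZ(\Lambda)$ admits coefficients $\rho_{f,i}$ with
\begin{equation}\label{eq:main}
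\Big\|f-\frac1n\sum_{i=1}^n\rho_{f,i}\psi_i\Big\|\le C_\eta\delta
\qquad\text{and}\qquad\max_i|\rho_{f,i}|\le C_\eta .
\end{equation}
\item[ii)] For every $\varepsilon>0$, each of $n_{\mathsf{task}}(\varepsilon)$, $n_{\mathsf{lin}}(\varepsilon)$ and $n_{\mathsf{univ}}(\varepsilon)$ lies between
\[
(1-\eta)\,\Dim_{\varepsilon/\eta}(\cD)\qquad\text{and}\qquad(1+\eta)\,\Dim_{\varepsilon/C_\eta}(\cD).
\]
\end{itemize}
\end{theorem}

We now discuss the meaning and the consequences of this theorem.

\paragraph{The price of universality.}
Part ii) gives
\[
n_{\mathsf{univ}}(C_\eta\varepsilon/\eta)\le\frac{1+\eta}{1-\eta}\min\{n_{\mathsf{task}}(\varepsilon),\,n_{\mathsf{lin}}(\varepsilon)\}.
\]
Little is gained by choosing the atoms separately for each task, or by using features from outside the dictionary. Both competitors may use arbitrary coefficients, whereas each coefficient in \eqref{eq:main} is $O_\eta(1/n)$. The comparison is between worst cases over the dictionary. It also matters that $n_{\mathsf{task}}$ refers to pruning, since if $\cD$ is the whole unit ball, then every task is itself an atom.

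\paragraph{The role of the covering number.}
Given $k$ atoms that are $\delta$-independent, the Gilbert--Varshamov bound provides at least $e^{k/8}$ tasks $\frac1k\sum_i\pm\psi_i$ that are more than $\delta/2$ apart. Hence $n_{\mathsf{univ}}(C\varepsilon)$ is at most a constant times the largest log-covering number of an envelope class at radius $\varepsilon$. A union bound for random features requires an additional factor of $\varepsilon^{-2}$.

\paragraph{The envelope cannot be relaxed to an $L^p$ bound.}
Let $\X=\ell_\infty^m$ with $m\ge2n$, let $\psi_i$ be the indicator of $\{i,\dots,m\}$, and let $\Lambda$ be uniform. Alternating signs give $\Dim_\delta\le1/\delta$, so each task of unit $\ell_1$ weight can be pruned to $n$ atoms with error $O(1/n)$. Now replace $|\rho|\le1$ by $\|\rho\|_{L^p(\Lambda)}\le1$, where $1\le p<\infty$. Any $n$ atoms miss a run of $g\ge(m-n)/(n+1)$ consecutive indices. The task with $\rho=(m/g)^{1/p}$ on this run, and $\rho=0$ elsewhere, rises by $(g/m)^{1-1/p}$ across it. Combinations of the chosen atoms stay constant there, so the universal error is $\gtrsim n^{-1+1/p}$. In particular, universality has a polynomial price for kernel balls ($p=2$).

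\paragraph{Optimal features for Fourier envelopes.}
We consider two dictionaries in $C(\cB)$. The \emph{ramps} are the features of \citet{li2025}, namely $\phi(\tau(\bm a^\top\bm x-t))$ with $\|\bm a\|_2=1$ and $\phi(s)=(s+\frac12)_+-(s-\frac12)_+$. The \emph{waves} are
\[
\psi_{\bm\omega,b}(\bm x)=\frac{\tri(\bm\omega^\top\bm x+b)-\tri(b)}{\|\bm\omega\|_2},
\qquad\bm\omega\ne\bm 0,\quad b\in[0,2\pi],
\]
where $\tri(s)$ is the distance from $s$ to $2\pi\mathbb Z$.

\begin{theorem}\label{thm:fourier}
Let $n\ge2$. For either dictionary, there are atoms $\psi_1,\dots,\psi_n$ such that every $f\in\cF$ admits coefficients $|\rho_{f,i}|\lesssim\CF$ with
\[
\Big\|f-f(\bm 0)-\frac1n\sum_{i=1}^n\rho_{f,i}\psi_i\Big\|_\infty\lesssim\frac{\CF}{\sqrt n}\cdot
\begin{cases}
\sqrt d\,n^{-1/(2d)}&\text{for ramps with }\tau=n,\\
\min\{1,\sqrt d\,n^{-1/d}\}&\text{for waves}.
\end{cases}
\]
Conversely, for all $d$ and $n$ there is a class with $\CF\le1$ on which every $n$-dimensional subspace of $C(\cB)$ has worst-case error at least $c_d\,n^{-1/2-1/d}$, where $c_d>0$ depends only on $d$.
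\end{theorem}

The ramp rate equals the single-function rate of \citet{ma2022}. By comparison, the bound of \citet[Lemma~1]{li2025} contains the term $\CF\sqrt{\log|\mathcal N_\varepsilon|/n}$, in which $\log|\mathcal N_\varepsilon|\ge d\log(1/\varepsilon)$ even when $\cF$ has one element.

\paragraph{In-context prediction without covering numbers.}
Since the coefficients are uniformly small, the Lasso can be replaced by least squares with early stopping. Standard constructions then give the following guarantee.

\begin{theorem}\label{thm:icl}
Let $n,N\ge2$. There is a transformer with $D=d+2n+7$, two heads per layer and $L\lesssim\log(nN)$ layers that has the following property. For every $f\in\cF$ and every input distribution, with probability at least $1-O(N^{-10})$ over the $N$ examples,
\[
\E_{\bm x_{N+1}}\big[(\widehat y_{N+1}-f(\bm x_{N+1}))^2\big]\lesssim\sqrt{\frac{\log N}{N}}\,\CF(\CF+\sigma)+\frac{\CF^2\min\{1,d\,n^{-2/d}\}}{n}.
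\]
\end{theorem}

When $\CF$ and $\sigma$ are of order one and the prompt is long enough, risk $\varepsilon$ is reached with $D-d\lesssim\min\{\varepsilon^{-1},(d/\varepsilon)^{d/(d+2)}\}$. The bound \eqref{eq:prior} calls for $D-d$ of order $\varepsilon^{-1}\log|\mathcal N_\varepsilon|$.

\paragraph{A dual statement: universal demonstrations.}
Exchanging the roles of features and inputs gives a sampling theorem.

\begin{corollary}\label{cor:dual}
Let $\mathcal G\subset C(\cB)$ be compact, convex and symmetric. Suppose that no $k+1$ points exist on which the restrictions of $\mathcal G$ contain the cube $[-\delta,\delta]^{k+1}$, where $k\ge1$. For every distribution $P$ on $\cB$ and every $\eta\in(0,1)$, there are $n=\lfloor(1+\eta)k\rfloor$ points such that
\[
\|g\|_{L^1(P)}\le C_\eta\Big(\frac1n\sum_{i=1}^n|g(\bm x_i)|+\delta\Big)\qquad\text{for all }g\in\mathcal G.
\]
\end{corollary}
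\begin{proof}
Take $\X=C(\mathcal G)$ and the atoms $\psi_{\bm x}(g)=g(\bm x)$. By comparison of support functions, atoms are $\delta$-independent exactly when the restrictions of $\mathcal G$ to the corresponding points contain the cube. Thus $\Dim_\delta\le k$. Apply \eqref{eq:main} to $f=\int\mathsf{sign}(g(\bm x))\psi_{\bm x}\,P(\dd\bm x)$ and evaluate at $g$.
\end{proof}

The hypothesis says that the fat-shattering dimension at scale $\delta$ is at most $k$. It holds whenever $2^k$ uniform balls of radius less than $\delta$ cover $\mathcal G$. Two functions in $\mathcal G$ that agree at the $n$ points are within $2C_\eta\delta$ in $L^1(P)$. The $L^1$ recovery error from $(1+\eta)k$ samples is therefore at most $2C_\eta$ times the $k$-th uniform entropy number, for every $k$. The corresponding transfer of rates recorded by \citet{krieg2026} applies to rates $k^{-s}$ with $s<1/2$.

\section{Analysis}\label{sec:analysis}

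This section proves Theorem~\ref{thm:main}. Theorems~\ref{thm:fourier} and~\ref{thm:icl} are derived from it in Appendix~\ref{app:fourier}. The upper bound has three ingredients.
\begin{itemize}
\item An extremal volume argument selects a core of slightly more than $k$ atoms. With the help of the core, any short list of atoms has one half that represents the other half.
\item An entropy argument turns this into a statement about measures: for any $j\le k$, some $j$ atoms and the core represent one eighth of the envelope.
\item We repeat this with geometrically decreasing $j$. The remaining mass decreases faster than $j$ does, so both the number of atoms and the errors are summable.
\end{itemize}

Fix $\delta,\eta,k$ and $\Lambda$ as in part i). We may replace $\cD$ by the support of $\Lambda$. A \emph{list} $S=(\psi_i)$ is a finite sequence of atoms, with repetitions allowed, and we also write $S$ for its index set. Define
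\[
A_S\bm v\coloneqq\sum_{i\in S}v_i\psi_i,\qquad
\cQ_S\coloneqq\big\{\bm v\in B_\infty^S:\|A_S\bm v\|\le4k\delta\big\}.
\]
For $u$ in the dual space $\X^*$ and a finite measure $\mu$ on $\cD$, put
\[
h_S(u)\coloneqq\sum_{i\in S}|u(\psi_i)|,\qquad h_\mu(u)\coloneqq\int|u(\psi)|\,\mu(\dd\psi).
\]
Then $h_S$ and $h_\Lambda$ are the support functions of $A_SB_\infty^S$ and $\cZ(\Lambda)$. Inequalities between such functions are meant for all $u\in\X^*$.

\paragraph{Step 1: from the $\ell_1$-dimension to volumes.}
We start with a volumetric form of the Sauer--Shelah lemma. A short proof is given in Appendix~\ref{app:sauer}.

\begin{lemma}\label{lem:sauer}
Let $\cK\subset\R^s$ be nonempty, compact, convex and symmetric, and let $\gamma>0$. Then
\[
\vol(\cK)\le\sum_{I\,:\,P_I\cK\supseteq\gamma B_\infty^I}\gamma^{s-|I|}\,\vol(P_I\cK).
\]
\end{lemma}

The volume of $\cQ_S$ can be arbitrarily small, since a few atoms may be much longer than $\delta$. The next lemma, proved in Appendix~\ref{app:volume}, shows that at most $k$ atoms are responsible for this.

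\begin{lemma}\label{lem:volume}
There is a universal constant $C_1\ge1$ such that every list $S$ with $|S|\le4k$ has a sublist $I$ with $|I|\le k$ and $\vol(\cQ_I)\le C_1^k\,\vol(\cQ_S)$.
\end{lemma}

\paragraph{Step 2: selecting a core.}
The assumption $\Dim_\delta\le k$ says nothing about lists with fewer than $k$ atoms. We gain control of them by nearly minimizing a penalized version of $\vol(\cQ_S)$; see Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
There are a number $\gamma\ge C^{-1/\eta}$ and a list $S_\star$ with $|S_\star|\le(1+\eta/2)k$ such that the function $h_\star(u)\coloneqq h_{S_\star}(u)+4k\delta\|u\|$ has two properties.
\begin{itemize}
\item[(a)] $\gamma|u(\psi)|\le h_\star(u)$ for every atom $\psi$ and every $u\in\X^*$.
\item[(b)] For $1\le j\le k$, every list of $2j$ atoms splits into two lists $I,I'$ of length $j$ with $\gamma h_I\le h_{I'}+h_\star$.
\end{itemize}
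\end{lemma}

\paragraph{Step 3: representing a constant fraction of the envelope.}
The next lemma passes directly from lists of length $2j$ to an arbitrary measure. It is proved in Appendix~\ref{app:fraction}.

\begin{lemma}\label{lem:fraction}
For every probability measure $\mu$ on $\cD$ and every $1\le j\le k$, there are a list $S$ of $j$ atoms and a measure $\mu'\le\mu$ of total mass $1/8$ such that
\[
h_{\mu'}\le\frac{h_S+h_\star}{\gamma j}.
\]
\end{lemma}

\paragraph{Step 4: exhausting the envelope.}
Put $\ell=\eta k/64$, and let $t_\star$ be the least integer $t\ge0$ with $\ell(15/16)^t<1$. For $0\le t<t_\star$, set $j_t=\lceil\ell(15/16)^t\rceil$. Then $j_t\le2\ell(15/16)^t$, so $j_t\le k$ and $\sum_tj_t\le32\ell=\eta k/2$.

Start with $\Lambda_0=\Lambda$. Suppose that $t<t_\star$ and that $\Lambda_t$ has mass $(7/8)^t$. Apply Lemma~\ref{lem:fraction} to $(8/7)^t\Lambda_t$ with $j=j_t$, obtaining $S_t$ and $\mu_t'$, and let $\Lambda_{t+1}=\Lambda_t-(7/8)^t\mu_t'$. This is a nonnegative measure of mass $(7/8)^{t+1}$, and
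\[
h_{\Lambda_t}-h_{\Lambda_{t+1}}\le\Big(\frac78\Big)^t\frac{h_{S_t}+h_\star}{\gamma j_t}\le\Big(\frac{14}{15}\Big)^t\frac{h_{S_t}+h_\star}{\gamma\ell}.
\]
The last measure $\Lambda_{t_\star}$ has mass at most $(15/16)^{t_\star}<1/\ell$. Lemma~\ref{lem:core}(a) therefore gives $h_{\Lambda_{t_\star}}\le h_\star/(\gamma\ell)$.

Let $S$ be the concatenation of $S_\star$ and all the $S_t$. Its length is at most $(1+\eta)k$, and we pad it with arbitrary atoms to length $n$. Adding the above bounds and using $\sum_{t\ge0}(14/15)^t=15$, we obtain
\[
h_\Lambda(u)\le\frac{\sum_th_{S_t}(u)+16h_\star(u)}{\gamma\ell}
\le\frac{1024}{\gamma\eta k}\big(h_S(u)+4k\delta\|u\|\big)
\le\frac{C_\eta}{n}h_S(u)+C_\eta\delta\|u\|.
\]
The last step uses $n\le2k$ and $C_\eta\ge4096/(\gamma\eta)$, which holds for a large universal $C_0$. The right-hand side is the support function of the closed convex set
\[
\frac{C_\eta}{n}A_SB_\infty^S+\{g\in\X:\|g\|\le C_\eta\delta\}.
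\]
By the Hahn--Banach theorem, this set contains $\cZ(\Lambda)$. This proves part i).

The upper bound in part ii) follows by taking $\delta=\varepsilon/C_\eta$ and $k=\Dim_\delta(\cD)$. If this dimension is zero, then all atoms have norm below $\delta$ and no feature is needed. If it is infinite, there is nothing to prove.

\paragraph{Step 5: the converse.}
Let $\psi_1,\dots,\psi_k$ now be any $\delta$-independent atoms, let $\Lambda$ be uniform on them, and let $n<k$. By independence, the task $\frac1k\sum_i\psi_i$ has distance at least $\delta(k-n)/k$ from the span of any $n$ of these atoms.

We next show that every subspace $V\subset\X$ of dimension $n$ has the same worst-case error or more on $\cZ(\Lambda)$. For $\bm\xi\in\{\pm1\}^k$, independence and the Hahn--Banach theorem give $u_{\bm\xi}\in\X^*$ with $\|u_{\bm\xi}\|\le1$ and $u_{\bm\xi}(\psi_i)=\delta\xi_i$. Choose these so that $u_{-\bm\xi}=-u_{\bm\xi}$. For $\bm y\in[-1,1]^k$, let $u_{\bm y}=\E u_{\bm\xi}$, where the $\xi_i$ are independent signs with means $y_i$. The map $\bm y\mapsto u_{\bm y}$ is odd and continuous, with $\|u_{\bm y}\|\le1$ and $u_{\bm y}(\psi_i)=\delta y_i$.

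Following \citet{hobby1965}, take a unit vector $\bm a\in\R^{n+1}$, cut $[0,k]$ into consecutive intervals of lengths $ka_l^2$, and consider the function equal to $\mathsf{sign}(a_l)$ on the $l$-th interval. Let $y_i(\bm a)$ be its integral over $[i-1,i]$. Then $\bm y(\bm a)$ is odd and continuous in $\bm a$, and at least $k-n$ of its entries are $\pm1$. By the Borsuk--Ulam theorem, $u_{\bm y}$ vanishes on $V$ for some $\bm y=\bm y(\bm a)$. The task $f=\frac1k\sum_i\mathsf{sign}(y_i)\psi_i$ then satisfies
\[
\mathsf{dist}(f,V)\ge u_{\bm y}(f)=\delta\|\bm y\|_1/k\ge\delta(k-n)/k.
\]
In both cases, error at most $\varepsilon=\eta\delta$ forces $n\ge(1-\eta)k$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}

We have shown that a single parameter, the $\ell_1$-dimension of the dictionary, determines how many features the tasks under an envelope must share. The same parameter governs the pruning of one network. Any discrepancy bound for a dictionary therefore yields universal features at the corresponding rate.

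Our selection of features is an existence argument, and we do not know how to carry it out in polynomial time or by pretraining. We have not optimized the constants, and it is open whether $C_\eta$ can be made polynomial in $1/\eta$. Finally, our lower bounds concern linear combinations of stored features. They do not bound the width of transformers that predict in other ways.

\appendix

\section{Proof of key lemmas}

\subsection{Proof of Lemma~\ref{lem:sauer}}\label{app:sauer}

For a compact convex set $\mathcal L$, let $E_i\mathcal L=\{\bm v:\bm v\pm\gamma\bm e_i\in\mathcal L\}$, and let $R_i\mathcal L$ be the projection that deletes coordinate $i$. Both sets are compact and convex. Each fiber of $\mathcal L$ in direction $\bm e_i$ is an interval, which $E_i$ shortens by at most $2\gamma$. With our normalization, Fubini's theorem gives
\[
\vol(\mathcal L)\le\vol(E_i\mathcal L)+\gamma\,\vol(R_i\mathcal L).
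\]
Applying this for $i=1,\dots,s$ in turn yields $\vol(\cK)\le\sum_I\gamma^{s-|I|}\vol(\cK_I)$. Here $\cK_I\subset\R^I$ is obtained by using $E_i$ for $i\in I$ and $R_i$ for $i\notin I$.

Since $E_i\mathcal L+[-\gamma,\gamma]\bm e_i\subseteq\mathcal L$ and projections preserve sums, induction shows that $\cK_I+\gamma B_\infty^I\subseteq P_I\cK$. In particular, $\vol(\cK_I)\le\vol(P_I\cK)$. If $\cK_I$ is nonempty, then $P_I\cK$ contains a translate of $\gamma B_\infty^I$. Being convex and symmetric, it also contains $\gamma B_\infty^I$ itself. \qed

\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

We use the Blaschke--Santal\'o inequality and its reverse \citep{bourgain1987}: every symmetric convex body $\cQ\subset\R^s$ and its polar $\cQ^\circ$ satisfy
\begin{equation}\label{eq:santalo}
C^{-s}\le s!\,\vol(\cQ)\,\vol(\cQ^\circ)\le C^s.
\end{equation}
Put $m=4k$. For a list $S$ of length $s\le m$, define
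\[
\cT_S=\{(u(\psi_i))_{i\in S}:\|u\|\le1\},\qquad\cW_S=\delta^{-1}\cT_S+B_\infty^S.
\]
The set $\cT_S$ is compact, convex and symmetric, with support function $\bm v\mapsto\|A_S\bm v\|$. Consequently,
\[
m\cQ_S^\circ=\mathsf{conv}\big(\delta^{-1}\cT_S\cup mB_1^S\big).
\]
Since $B_\infty^S\subseteq mB_1^S$, we have $\cW_S\subseteq2m\cQ_S^\circ$. In the other direction, $m\cQ_S^\circ\subseteq\delta^{-1}\cT_S+mB_1^S$. The set $mB_1^S$ is covered by the translates of $B_\infty^S$ centered at its integer points, and there are at most $2^s\binom{m+s}{s}\le8^m$ of these. Hence
\[
2^{-m}\vol(\cW_S)\le m^s\vol(\cQ_S^\circ)\le8^m\vol(\cW_S).
\]
Together with \eqref{eq:santalo} and $1\le m^s/s!\le e^m$, this gives a universal $C_2\ge1$ such that
\begin{equation}\label{eq:product}
C_2^{-m}\le\vol(\cQ_S)\,\vol(\cW_S)\le C_2^m\qquad\text{whenever }|S|\le m.
\end{equation}

For a sublist $I$, we have $P_I\cW_S=\cW_I$, whose support function is $\delta^{-1}\|A_I\bm c\|+\|\bm c\|_1$. Thus $\cW_I\supseteq2B_\infty^I$ holds only if $I$ is $\delta$-independent, which forces $|I|\le k$. Lemma~\ref{lem:sauer} with $\gamma=2$ now gives a sublist $I$ with $|I|\le k$ and $\vol(\cW_S)\le3^m\vol(\cW_I)$. Applying \eqref{eq:product} to both $S$ and $I$, we conclude that $\vol(\cQ_I)\le(3C_2^2)^{4k}\vol(\cQ_S)$. \qed

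\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

\paragraph{Choice of the core.}
Let $\kappa=(2C_1)^{2/\eta}$ and $\gamma=(4\kappa)^{-2}$. For lists of length at most $4k$, define
\[
\Phi(S)=\kappa^{|S|}\,\vol(\cQ_S).
\]
Since $\cD$ is bounded, each $\cQ_S$ contains a cube of a fixed positive side length, so $\inf\Phi>0$. Choose $S_\star$ with $\Phi(S_\star)\le2\inf\Phi$, and let $I$ be its sublist from Lemma~\ref{lem:volume}. From $\Phi(S_\star)\le2\Phi(I)$ we get
\[
\kappa^{|S_\star|-|I|}\le2C_1^k\le\kappa^{\eta k/2}.
\]
Therefore $|S_\star|\le(1+\eta/2)k\le2k$.

\paragraph{A volume bound for all short lists.}
The function $h_\star$ is the support function of the closed, convex and symmetric set
\[
\cK=A_{S_\star}B_\infty^{S_\star}+\{g\in\X:\|g\|\le4k\delta\}.
\]
For a list $J$ with $1\le|J|\le2k$, let $\mathcal R_J=\{\bm v\in B_\infty^J:A_J\bm v\in\cK\}$, and let $S_\star J$ denote the concatenated list. Slice $\cQ_{S_\star J}$ by fixing the coordinates in $J$. The slice is empty unless these coordinates lie in $\mathcal R_J$. By symmetry and Brunn's concavity principle, no slice has larger volume than the central one, which is $\cQ_{S_\star}$. Hence
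\[
\vol(\cQ_{S_\star J})\le\vol(\cQ_{S_\star})\,\vol(\mathcal R_J).
\]
Since $|S_\star J|\le4k$, we also have $\Phi(S_\star J)\ge\Phi(S_\star)/2$. Combining the two inequalities gives
\begin{equation}\label{eq:short}
\vol(\mathcal R_J)\ge\tfrac12\kappa^{-|J|}\ge(2\kappa)^{-|J|}.
\end{equation}

\paragraph{Proof of (a).}
For $J=(\psi)$, the set $\mathcal R_J$ is a closed symmetric interval. By \eqref{eq:short}, it contains $1/(2\kappa)\ge\gamma$. Thus $\gamma\psi\in\cK$, which is (a).

\paragraph{Proof of (b).}
Let $|J|=2j$, and let $r$ be the largest size of a sublist $I$ with $P_I\mathcal R_J\supseteq\gamma B_\infty^I$. All coordinate projections of $\mathcal R_J$ have volume at most one. Lemma~\ref{lem:sauer} and \eqref{eq:short} thus give
\[
(2\kappa)^{-2j}\le2^{2j}\gamma^{2j-r}.
\]
This reads $\gamma^j\le\gamma^{2j-r}$, so $r\ge j$. Passing to a sublist if necessary, fix such an $I$ with $|I|=j$, and let $I'$ be its complement in $J$. For each $\bm\xi\in B_\infty^I$ there is $\bm v\in B_\infty^{I'}$ with $\gamma A_I\bm\xi+A_{I'}\bm v\in\cK$. Taking $\xi_i=\mathsf{sign}(u(\psi_i))$ and applying $u$ gives $\gamma h_I(u)\le h_{I'}(u)+h_\star(u)$. \qed

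\subsection{Proof of Lemma~\ref{lem:fraction}}\label{app:fraction}

The first step is a ghost-sample argument, as in \citet{vapnik1971}. Let
\[
G=\big\{(I,S)\in\cD^j\times\cD^j:\gamma h_I\le h_S+h_\star\big\}.
\]
This set is closed, hence measurable, and is invariant under permutations within $I$ and within $S$. Draw $2j$ atoms independently from $\mu$. By Lemma~\ref{lem:core}(b), at least one of the $\binom{2j}{j}\le4^j$ splits into halves lies in $G$. All splits have the same distribution, so $\mu^{\otimes2j}(G)\ge4^{-j}$. By Fubini's theorem, there is a fixed list $S$ such that $G_S=\{I:(I,S)\in G\}$ satisfies $\mu^{\otimes j}(G_S)\ge4^{-j}$.

Let $\pi$ be $\mu^{\otimes j}$ conditioned on $G_S$. Its $j$ marginals coincide, and we call them $\nu$. For each $u$, averaging the inequality $\gamma h_I(u)\le h_S(u)+h_\star(u)$ over $I\sim\pi$ gives
\[
\gamma j\,h_\nu(u)\le h_S(u)+h_\star(u).
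\]
It remains to show that $\nu$ overlaps with $\mu$. Relative entropy with respect to a product measure is superadditive, so
\[
j\,\mathsf{KL}(\nu\,\|\,\mu)\le\mathsf{KL}(\pi\,\|\,\mu^{\otimes j})=-\log\mu^{\otimes j}(G_S)\le j\log4.
\]
By the Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009}, the measure $\min\{\nu,\mu\}$ has mass at least $\frac12e^{-\mathsf{KL}(\nu\|\mu)}\ge\frac18$. Scale it down to mass $1/8$ and call the result $\mu'$. Then $\mu'\le\mu$ and $h_{\mu'}\le h_\nu$. \qed

\section{Fourier envelopes and the transformer}\label{app:fourier}

\subsection{A discrepancy bound}

The next lemma is a standard combination of chaining with the Gaussian method of \citet{gluskin1989}; compare \citet{matousek1995}. We include the proof to track the dependence on the dimension.

\begin{lemma}\label{lem:disc}
Let $A,V\ge1$. Suppose that $\cT\subset[-1,1]^k$ can be covered by $(A/r)^V$ Euclidean balls of radius $r\sqrt k$ for every $0<r\le1$. Then some $\bm c\ne\bm 0$ satisfies
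\[
\sup_{\bm t\in\cT}|\bm c^\top\bm t|\lesssim A\sqrt V\,k^{-1/2-1/V}\|\bm c\|_1.
\]
\end{lemma}
\begin{proof}
For $l\in\mathbb Z$ let $r_l=Ak^{-1/V}2^{-l}$, and let $l_0$ be the largest index with $r_{l_0}\ge1$. Put $\cT_{l_0}=\{\bm 0\}$. For $l>l_0$, let $\cT_l$ be a minimal $r_l\sqrt k$-net of $\cT$, so that $|\cT_l|\le k2^{lV}$. Link each point of $\cT_l$ to a point of $\cT_{l-1}$ within distance $3r_l\sqrt k$. Set $\lambda_l=4^l$ for $l\le0$ and $\lambda_l=2\sqrt{lV}$ for $l\ge1$.

Let $\bm c\sim\mathcal N(\bm 0,\bm I_k)$. Consider the event that $|\bm c^\top(\bm t-\bm t')|\le3\lambda_lr_l\sqrt k$ for every link $(\bm t,\bm t')$ at every level $l$. By the inequality of \citet{sidak1967}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The event thus has probability at least
\[
\prod_{l\le0}(4^l/3)^{k2^{lV}}\prod_{l\ge1}(1-e^{-2lV})^{k2^{lV}}\ge e^{-Ck}.
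\]
On this event, summing along chains gives
\[
\sup_{\bm t\in\cT}|\bm c^\top\bm t|\le3\sqrt k\sum_l\lambda_lr_l\lesssim A\sqrt V\,k^{1/2-1/V}.
\]
Finally, $\mathbb P(\|\bm c\|_1\le ak)\le(2\pi)^{-k/2}(2ak)^k/k!\le(ea)^k$. For a small universal $a>0$ this is less than $e^{-Ck}$, so some $\bm c$ in the event has $\|\bm c\|_1>ak$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fourier}}

\paragraph{The envelopes.}
Write $\theta_f$ for the phase of $F_f$. Then
\[
f(\bm x)-f(\bm 0)=\int\big(\cos(\bm\omega^\top\bm x+\theta_f(\bm\omega))-\cos\theta_f(\bm\omega)\big)|F_f(\bm\omega)|\,\dd\bm\omega.
\]
For waves, we use the identity $\int_0^{2\pi}\tri(s+b)\cos(b-\theta)\,\dd b=-4\cos(s+\theta)$. It expresses $f-f(\bm 0)$ as an integral of the $\psi_{\bm\omega,b}$ against a signed measure dominated by $\frac14\|\bm\omega\|_2F^{\mathsf{sup}}(\bm\omega)\,\dd\bm\omega\,\dd b$. The dominating measure does not depend on $f$ and has mass at most $2\CF$.

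For ramps, we argue as in \citet{barron1993} and \citet{li2025}. The function $g(s)=(\cos(\|\bm\omega\|_2s+\theta)-\cos\theta)/\|\bm\omega\|_2$ has $|g'|\le1$, and for $|s|\le1$,
\[
g(s)=\int_0^1\big(g'(t)\mathbf 1\{s>t\}-g'(-t)\mathbf 1\{-s>t\}\big)\,\dd t.
\]
Replacing the indicators by ramps of slope $n$ changes this integral by at most $1/n$. Take $s=\bm\omega^\top\bm x/\|\bm\omega\|_2$ and integrate against $\|\bm\omega\|_2|F_f(\bm\omega)|\,\dd\bm\omega$. The resulting coefficients are again dominated by one measure of mass at most $2\CF$.

In both cases, there is thus an envelope $\Lambda$ such that every $f-f(\bm 0)$ lies in $2\CF\cZ(\Lambda)$. For ramps this holds up to a uniform error $\CF/n$, which the claimed bound absorbs.

\paragraph{The $\ell_1$-dimensions.}
Given $k$ atoms, put $\cT=\{(\psi_i(\bm x))_{i\le k}:\bm x\in\cB\}$ and $\beta=\min_{\|\bm c\|_1=1}\|\sum_ic_i\psi_i\|_\infty$.

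A wave has the form $g_i(\bm a_i^\top\bm x)$, where $\|\bm a_i\|_2=1$ and $g_i$ is $1$-Lipschitz with $g_i(0)=0$. Lemma~\ref{lem:disc} applies with $A=3$ and $V=d$, giving $\beta\lesssim\sqrt d\,k^{-1/2-1/d}$. For random signs $\xi_i$, the contraction principle \citep[Theorem~4.12]{ledoux1991} gives
\[
\E\Big\|\sum_i\xi_i\psi_i\Big\|_\infty\le2\,\E\Big\|\sum_i\xi_i\bm a_i\Big\|_2\le2\sqrt k.
\]
Hence also $\beta\le2/\sqrt k$.

A ramp is the expected indicator of a halfspace with a random threshold. Therefore $\frac1k\sum_i|\psi_i(\bm x)-\psi_i(\bm x')|^2$ is at most the probability that a certain random halfspace separates $\bm x$ from $\bm x'$. The sets $\{\text{halfspaces containing }\bm x\}$, indexed by $\bm x$, have VC dimension at most $d$ \citep[Lemma~3]{ma2022}. By \citet[Corollary~1]{haussler1995}, at most $(C/r^2)^d$ points can be pairwise separated with probability at least $r^2$. Lemma~\ref{lem:disc} thus applies with $V=2d$ and a universal $A$, giving $\beta\lesssim\sqrt d\,k^{-1/2-1/(2d)}$.

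Now take $k=\lfloor n/2\rfloor$, and let $\delta$ be twice the relevant bound on $\beta$. Then $\Dim_\delta<k$. Theorem~\ref{thm:main} with $\eta=1/2$ supplies between $n/3$ and $n$ atoms. Padding with zero coefficients and rescaling proves the upper bounds.

\paragraph{The lower bound.}
We use the orthogonality argument of \citet{barron1993}. Choose $2n$ distinct frequencies $\bm\omega_l\in2\pi\sqrt d\,\{1,\dots,\lceil(2n)^{1/d}\rceil\}^d$ and a smooth, compactly supported function $\chi$ that equals one on $\cB$. Let $\cF$ consist of the functions
\[
f_{\bm\xi}(\bm x)=a\,\chi(\bm x)\sum_{l=1}^{2n}\xi_l\cos(\bm\omega_l^\top\bm x),\qquad\bm\xi\in\{\pm1\}^{2n}.
\]
Their Fourier transforms are dominated by $\frac a2\sum_l\sum_\pm|F_\chi(\bm\omega\pm\bm\omega_l)|$. Hence $\CF\le1$ for $a=c_d'n^{-1-1/d}$ with a suitable $c_d'>0$.

Under the uniform distribution on $[0,d^{-1/2}]^d\subset\cB$, the $2n$ cosines are orthogonal with squared norm $1/2$. Their squared distances to any $n$-dimensional subspace therefore sum to at least $n/2$. Averaging over $\bm\xi$ shows that some $f_{\bm\xi}$ has $L^2$ distance at least $a\sqrt{n/2}$ from the subspace. Its uniform distance is no smaller. \qed

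\subsection{Proof of Theorem~\ref{thm:icl}}

Put $\zeta=\sqrt{\log N/N}$ and $T_0=\CF/((\CF+\sigma)\zeta)$. If $T_0<1$, the zero predictor satisfies the bound, because $\|f\|_\infty\le\CF$. Otherwise, let $T$ be the largest power of two not exceeding $T_0$.

\paragraph{The features.}
Take the waves from Theorem~\ref{thm:fourier}. Those with $\|\bm\omega\|_2>n^2$ are bounded by $\pi/n^2$, so we may replace them by zero without changing the order of the error. Define
\[
\bm\varphi(\bm x)=\frac1{\sqrt{2n}}\big(\psi_1(\bm x),\dots,\psi_n(\bm x),\sqrt n\big)^\top,\qquad\bm\varphi_i=\bm\varphi(\bm x_i).
\]
Then $\|\bm\varphi\|_2\le1$ on $\cB$, and each $f\in\cF$ can be written as $f=\bm\varphi^\top\bm w^\star+e$ with
\[
\|\bm w^\star\|_2\lesssim\CF,\qquad\|e\|_\infty^2\lesssim\CF^2\min\{1,d\,n^{-2/d}\}/n.
\]

\paragraph{The estimator.}
Let $\widehat{\bm\Sigma}=\frac1N\sum_{i\le N}\bm\varphi_i\bm\varphi_i^\top$, $\bm\Sigma=\E\widehat{\bm\Sigma}$ and $p_T(s)=\sum_{t=0}^{T-1}(1-s)^t$. The $T$-th gradient descent iterate for least squares is $\widehat{\bm w}=p_T(\widehat{\bm\Sigma})\frac1N\sum_{i\le N}y_i\bm\varphi_i$. It satisfies
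\[
\widehat{\bm w}-\bm w^\star=-(\bm I-\widehat{\bm\Sigma})^T\bm w^\star+p_T(\widehat{\bm\Sigma})\frac1N\sum_{i\le N}e(\bm x_i)\bm\varphi_i+p_T(\widehat{\bm\Sigma})\frac1N\sum_{i\le N}z_i\bm\varphi_i.
\]
With probability at least $1-O(N^{-10})$, we have
\[
\|\widehat{\bm\Sigma}-\bm\Sigma\|_{\mathrm F}\lesssim\zeta,\qquad
\Big\|\frac1N\sum_{i\le N}z_i\bm\varphi_i\Big\|_2\lesssim\sigma\zeta,\qquad
\max_i|y_i|\lesssim\CF+\sigma\sqrt{\log N}.
\]
These follow respectively from the bounded differences inequality, the tail bound for sub-Gaussian quadratic forms \citep{hsu2012}, and a union bound. Since $T\le1/\zeta$, the first of them gives $\bm\Sigma\preceq C(\widehat{\bm\Sigma}+\bm I/T)$.

For $s\in[0,1]$ we have $0\le p_T(s)\le T$ and $sp_T(s)\le1$. Moreover,
\[
(s+T^{-1})(1-s)^{2T}\le2/T,\qquad(s+T^{-1})\,s\,p_T(s)^2\le2,\qquad(s+T^{-1})\,p_T(s)^2\le2T.
\]
Applying these three bounds to the three terms of $\widehat{\bm w}-\bm w^\star$ yields
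\[
\E_{\bm x_{N+1}}\big[(\bm\varphi_{N+1}^\top\widehat{\bm w}-f(\bm x_{N+1}))^2\big]\lesssim\frac{\CF^2}{T}+\|e\|_\infty^2+\sigma^2\zeta^2T\lesssim\zeta\CF(\CF+\sigma)+\|e\|_\infty^2.
\]

\paragraph{Computing the features.}
Each token has room for two blocks of $n+1$ coordinates and an output coordinate. The following steps use only feed-forward maps with at most $2n+2$ active units, and the constant row supplies the biases.

One layer writes $s_l=\bm\omega_l^\top\bm x+b_l+2\pi n^2\in[0,2^{J+1}\pi]$ into the first block for each retained wave, where $J\lesssim\log n$. The next layers apply $s_l\mapsto s_l-2(s_l-a)_+$ for $a=2^J\pi,\dots,2\pi,\pi$. Each of these maps folds $[0,2a]$ onto $[0,a]$ and preserves $\tri(s_l)$. At the end, $s_l=\tri(\bm\omega_l^\top\bm x+b_l)$. One affine update, implemented through $v=(v)_+-(-v)_+$, turns the first block of token $i$ into $\bm\varphi_i$.

Let $m_i=\mathbf 1\{i\le N\}$, which is a row of the input. Another layer writes
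\[
\bm q_i=(\bm\varphi_i+(m_i-1)\bm 1)_+-(-\bm\varphi_i+(m_i-1)\bm 1)_+=m_i\bm\varphi_i
\]
into the second block.

\paragraph{Computing the estimator.}
Suppose first that $\sigma_{\mathsf{attn}}$ is the identity. One attention head, followed by a feed-forward map that doubles the second block, performs the Newton--Schulz update
\[
\bm q_j\leftarrow2\Big(\bm q_j-\frac1{2N}\sum_{i=1}^{N+1}\bm q_i\,\bm\varphi_i^\top\bm q_j\Big).
\]
Since $p_{2t}(s)=(2-sp_t(s))p_t(s)$, this turns $\bm q_j=m_jp_t(\widehat{\bm\Sigma})\bm\varphi_j$ into $m_jp_{2t}(\widehat{\bm\Sigma})\bm\varphi_j$. After $\log_2T$ such layers, a final head writes $\frac1N\sum_{i\le N}y_i\,\bm q_i^\top\bm\varphi_{N+1}=\bm\varphi_{N+1}^\top\widehat{\bm w}$ into the output coordinate of the last token.

To return to logistic attention, we linearize it near zero, as \citet{li2025} do. Replace each head $(\bm Q,\bm K,\bm V)$ by the two heads $(\bm Q/\lambda,\bm K,4\lambda\bm V)$ and $(\bm 0,\bm 0,-4\lambda\bm V)$. As $\lambda\to\infty$, we have $4\lambda(\sigma_{\mathsf{attn}}(s/\lambda)-\frac12)\to s$ uniformly on bounded sets. On the event above, the prompt lies in a compact set that depends neither on $f$ nor on the input distribution. The output therefore converges uniformly on this set, and some finite $\lambda$ makes the additional squared error at most $\zeta\CF^2$. The total depth is $O(\log n+\log T)=O(\log(nN))$. \qed

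\end{document}
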